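# The VC Dimension of t-Sparse Univariate Real Polynomials Is (4 − o(1))t

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpinski and Werther showed that the regions above the graphs of univariate real polynomials with at most $t$ terms form a class of VC dimension between $3t$ and $4t-1$. We prove the lower bound $4t-52\,t^{4/5}$, so their upper bound is asymptotically optimal. We also give consequences for degree-bounded sparse polynomials and sparse rational functions.

## 1 Introduction

This paper determines the leading constant in the VC dimension of the class $\mathcal P_t$ of univariate real polynomials with at most $t$ non-zero coefficients. The degree is unrestricted, the variable ranges over the whole real line, and a polynomial $f$ stands for the concept $\{(x,y)\mid y>f(x)\}$. Karpinski and Werther ([KW 91], see also [KW 93]) proved that $3t\le \mathrm{VCdim}(\mathcal P_t)\le 4t-1$ and left the true value as an open problem.

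We show that

$$\mathrm{VCdim}(\mathcal P_t)\ \ge\ 4t-52\,t^{4/5}.$$

Hence $\mathrm{VCdim}(\mathcal P_t)/t\to4$. The same limit holds for $t$-sparse polynomials of degree less than $d$, provided that $t\to\infty$ and $d/t\to\infty$. For quotients of two $t$-sparse polynomials we obtain the lower bound $8t-O(t^{4/5})$.

There are two reasons to ask for this constant. The first concerns Descartes' rule of signs, on which the upper bound rests. The rule limits a shattered set to $2t$ points on each half-line, and each of these limits can be attained separately. But the values of a polynomial on one half-line determine those on the other. It is therefore unclear whether the same $t$ terms can come close to both limits for all labelings. We show that they can.

The second reason is the relation between VC dimension and the number of parameters. A monomial has a coefficient, an exponent of adjustable size, and a parity. A single monomial shatters exactly three points, and the bound $3t$ comes from letting $t$ monomials work independently. In our construction, all but $O(t^{4/5})$ of the terms have their parity and the sign of their coefficient fixed before the labeling is known. These terms are only slightly perturbed, yet they classify almost four points each on average.

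The proof translates shattering into a problem on binary words. Perturbing one term controls an interval of consecutive points, whose possible length depends on the labeling and on the parity of the term. Any fixed sequence of parities is inefficient for some labelings. We choose the sequence so that no labeling is inefficient for many of its shifts at once. A few spare terms then repair the defects of a good shift.

## 2 Previous Work

### 2.1 Sparse Polynomials and the VC Dimension

A finite set is *shattered* by a class of concepts if each of its subsets is cut out by some concept. The VC dimension is the largest size of a shattered set. It governs the number of examples needed for pac learning ([BEHW 89]).

Let $\mathcal P_t^+$ be the restriction of $\mathcal P_t$ to $x>0$, and let $\mathcal P_{t,d}$ consist of the members of $\mathcal P_t$ of degree less than $d$.

**Theorem 1** [KW 91] For all $t\ge1$ and $d\ge t$:

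1. $\mathrm{VCdim}(\mathcal P_t^+)=2t$.
2. $3t\le\mathrm{VCdim}(\mathcal P_t)\le4t-1$.
3. $\min\{d,3t\}\le\mathrm{VCdim}(\mathcal P_{t,d})\le\min\{d,4t-1\}$.

The same paper gives an $O(t^2)$ upper bound for the class $\mathcal R_t$ of quotients of two $t$-sparse polynomials. For signs of sparse polynomials in several variables, polynomial upper bounds follow from the work of Karpinski and Macintyre ([KM 97]), and Schmitt ([Sch 04]) proved the lower bound $kt+1$ in $k$ variables. We know of no published improvement of either bound in part 2 of Theorem 1.

### 2.2 Codes for Insertions

Our combinatorial problem is close to list decoding from insertions. There one seeks a family of binary words of length $n$ such that every word of length $(2-\epsilon)n$ contains only a few of them as subsequences. Guruswami, Haeupler and Shahrasbi ([GHS 20]) constructed such codes with positive rate for every $\epsilon>0$. Con, Doron and Ribeiro ([CDR 26]) determined the optimal rate by drawing codewords from a symmetric two-state Markov chain.

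We use the same kind of random words. We need a quantitative, averaged estimate at the endpoint $\epsilon=0$, and we prove it directly in Section 3.3.

## 3 Shattering by Sparse Polynomials

We first reduce the construction of shattered sets to a covering problem for sign vectors. We then solve the covering problem and derive the bounds.

### 3.1 Notation

A function $f$ *satisfies* the labeling $\sigma\in\{\pm1\}^N$ on the points $(x_1,y_1),\dots,(x_N,y_N)$ if

$$\sigma_i\,(f(x_i)-y_i)>0\qquad(i=1,\dots,N).$$

A class *strictly shatters* these points if all $x_i$ are non-zero and every labeling is satisfied by a member of the class. This implies shattering in the usual sense.

An *interval* is a possibly empty set of consecutive indices. Given $\sigma$ and $p\in\{0,1\}$, an interval $I$ is *$p$-constant* if $(-1)^{pi}\sigma_i$ has the same value for all $i\in I$. Equivalently, $\sigma_{i+1}=(-1)^p\sigma_i$ whenever $i,i+1\in I$.

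A binary word $v_1\cdots v_n$ *covers* $\sigma$ if $\{1,\dots,N\}$ can be partitioned, from left to right, into intervals $I_1,\dots,I_n$ such that $I_a$ is $v_a$-constant for every $a$.

For a binary word $w=w_1\cdots w_m$, let $r(w,\sigma)$ be the least total length of binary words $u_0,\dots,u_m$ such that

$$u_0\;w_1w_1\;u_1\;w_2w_2\;\cdots\;u_{m-1}\;w_mw_m\;u_m\tag{1}$$

covers $\sigma$. In other words, each letter of $w$ is available twice, and $r(w,\sigma)$ counts the additional letters needed.

Single indices are $p$-constant for both $p$, so $r(w,\sigma)\le N$. For the empty labeling, $r=0$. Concatenating covers gives

$$r(ww',\sigma\sigma')\le r(w,\sigma)+r(w',\sigma').\tag{2}$$

### 3.2 From Words to Polynomials

In the next lemma the points lie alternately to the left and to the right of the origin, and the letters of $w$ are parities of exponents. Each letter counts twice because both the coefficient and the exponent of its term can be perturbed. To make different terms dominate on different intervals we use the familiar Newton polygon argument.

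**Lemma 2** Let $w$ be a binary word of length $m$, and let $N\ge1$. There are $N$ points with distinct non-zero $x$-coordinates on which every labeling $\sigma$ is satisfied by a polynomial with at most $m+r(w,\sigma)$ terms.

PROOF: Put $B=6N$ and

$$y_i=\sum_{j=1}^m(-1)^{w_ji}\,B^{2j(N+1)i}\qquad(i=1,\dots,N).\tag{3}$$

The $x_i$ will be chosen at the end.

*Intervals.* Fix $\sigma$ and a cover of $\sigma$ by a word of the form (1) with $r=r(w,\sigma)$ additional letters. Merge the two intervals of each pair $w_jw_j$ into one *main* interval with letter $w_j$. Call the other $r$ intervals *auxiliary*.

Assign strictly increasing positive integers to these $m+r$ intervals, in their order, so that the $j$-th main interval receives $j(N+1)$. This is possible because $r\le N$. Now discard the empty intervals. Let $J_1,\dots,J_q$ be the remaining ones, with letters $p_1,\dots,p_q$ and assigned integers $k_1<\dots<k_q$.

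On $J_a$ the sequence $(-1)^{p_ai}\sigma_i$ changes sign at most once. If it does not change sign, let $A_a$ be one of the constants $\pm1$. If it changes sign between $i_0$ and $i_0+1$, let $A_a(i)=\pm(i-i_0-\frac12)$. With the appropriate choice of sign,

$$(-1)^{p_ai}\sigma_iA_a(i)\ge\tfrac12\quad(i\in J_a),\qquad |A_a(i)|\le N\quad(1\le i\le N).\tag{4}$$

For an auxiliary interval, $A_a$ is constant.

*A direction of perturbation.* Define affine functions $\phi_a(i)=2k_ai+\beta_a$ by $\beta_1=0$ and

$$\phi_{a+1}(i)-\phi_a(i)=(k_{a+1}-k_a)\,(2i-2\max J_a-1).$$

This difference is at least $1$ for integers $i>\max J_a$, and at most $-1$ for integers $i\le\max J_a$. Consequently $\phi_b(i)\le\phi_a(i)-|a-b|$ for all $i\in J_a$ and all $b$. Let

$$D(i)=\sum_{a=1}^q(-1)^{p_ai}A_a(i)\,B^{\phi_a(i)}.$$

For $i\in J_a$, the inequalities (4) give

$$\sigma_iD(i)\ \ge\ B^{\phi_a(i)}\Bigl(\frac12-\frac{2N}{B-1}\Bigr)\ >\ 0.\tag{5}$$

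*The perturbed sum.* For $\theta>0$, form $F_\theta(i)$ from the sum (3) as follows.

- If the $j$-th main interval is $J_a$, multiply the $j$-th summand by $\exp(\theta B^{\beta_a}A_a(i))$. If the $j$-th main interval is empty, leave that summand unchanged.
- For each auxiliary interval $J_a$, add the summand $\theta\,(-1)^{p_ai}A_a\,B^{\phi_a(i)}$.

If the $j$-th main interval is $J_a$, then the $j$-th summand of (3) equals $(-1)^{p_ai}B^{2k_ai}$. Therefore

$$F_\theta(i)=y_i+\theta D(i)+O(\theta^2)\qquad(\theta\to0).$$

The $A_a$ are affine, and they are constant for auxiliary intervals. Hence $F_\theta(i)$ consists of at most $m+r$ summands of the form

$$c\,(-1)^{pi}e^{\mu i},\tag{6}$$

where $c,\mu\in\mathbf R$ and $p\in\{0,1\}$ do not depend on $i$. As $\theta\to0$, each $\mu$ tends to a positive multiple of $\ln B$. By (5), we can fix $\theta=\theta(\sigma)>0$ so that all $\mu$ are positive and

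$$\sigma_i\,(F_\theta(i)-y_i)>0\qquad(i=1,\dots,N).\tag{7}$$

*Integer exponents.* Carry out these steps for each of the $2^N$ labelings. For $\eta>0$ put $x_i=(-1)^ie^{\eta i}$. Replace each summand (6) by the monomial $cx^\nu$, where $\nu$ is the least integer with $\nu\ge\mu/\eta$ and $\nu\equiv p\pmod 2$. Then $\nu>0$, and

$$c\,x_i^{\nu}=c\,(-1)^{pi}e^{\eta\nu i},\qquad 0\le\eta\nu-\mu<2\eta.$$

As $\eta\to0$, the value of the resulting polynomial at $x_i$ tends to $F_\theta(i)$. The $y_i$ depend on neither $\sigma$ nor $\eta$, and there are only finitely many strict inequalities (7). So one sufficiently small $\eta$ works for all labelings. □

### 3.3 A Family of Words for All Labelings

Throughout this subsection $L\ge2$ is an integer, $n=L^2$, and $s=1/L$. Let $V=V_1V_2\cdots$ be a random infinite binary word. Its first letter is uniform, and each subsequent letter differs from its predecessor with probability

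$$\frac{s}{1+s}=\frac1{L+1},$$

independently of the past.

Given $\sigma\in\{\pm1\}^{2n}$, cover it greedily by $V$. That is, put $a(1)=1$ and

$$a(i+1)=\begin{cases}a(i)&\text{if }\sigma_{i+1}=(-1)^{V_{a(i)}}\sigma_i,\\ a(i)+1&\text{otherwise.}\end{cases}$$

Let $T(V,\sigma)=a(2n)$. Each interval $\{i\mid a(i)=b\}$ is $V_b$-constant. So every prefix of $V$ of length at least $T(V,\sigma)$ covers $\sigma$.

The next lemma says that about $n$ letters usually suffice, whatever the labeling.

**Lemma 3** For every $\sigma\in\{\pm1\}^{2n}$ we have $\mathbf E\bigl[(1+s)^{T(V,\sigma)-n}\bigr]\le2$.

PROOF: For $p\in\{0,1\}$ let

$$z_p(i)=\mathbf E\bigl[(1+s)^{a(i)-1}\,\mathbf 1\{V_{a(i)}=p\}\bigr],$$

and let $z(i)=(z_0(i),z_1(i))$. Then $z(1)=(\frac12,\frac12)$.

Fix $i<2n$, and let $p$ be the unique letter with $\sigma_{i+1}\ne(-1)^p\sigma_i$. If $V_{a(i)}=1-p$, then neither the weight $(1+s)^{a(i)-1}$ nor the current letter changes in the next step. If $V_{a(i)}=p$, the weight is multiplied by $1+s$ and the next letter of $V$ becomes current.

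The event $\{a(i)=b\}$ depends only on $V_1,\dots,V_b$. So, conditionally on the process so far, the new letter is $p$ with probability $1/(1+s)$ and $1-p$ with probability $s/(1+s)$. It follows that

$$z_p(i+1)=z_p(i),\qquad z_{1-p}(i+1)=z_{1-p}(i)+s\,z_p(i).$$

Thus $z(i+1)$ arises from $z(i)$ by applying the matrix $\left(\begin{smallmatrix}1&s\\0&1\end{smallmatrix}\right)$ or its transpose. Both have Euclidean operator norm

$$\frac s2+\sqrt{1+\frac{s^2}4}=e^{\operatorname{arsinh}(s/2)}\le e^{s/2}.$$

Since $\|z(1)\|_2=1/\sqrt2$, we obtain

$$\mathbf E\bigl[(1+s)^{T-1}\bigr]=z_0(2n)+z_1(2n)\le\sqrt2\,\|z(2n)\|_2\le e^{s(2n-1)/2}.$$

From $\ln(1+s)\ge s-s^2/2$ and $ns^2=1$ we get $(1+s)^{-n}\le e^{-sn+1/2}$. Hence

$$\mathbf E\bigl[(1+s)^{T-n}\bigr]\le(1+s)\,e^{(1-s)/2}.$$

The right-hand side is increasing on $[0,1]$ and equals $2$ at $s=1$. □

We now replace the random word by a fixed family of $n$ words.

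**Lemma 4** There are binary words $w^{(1)},\dots,w^{(n)}$, each of length at most $n/2$, such that

$$\frac1n\sum_{h=1}^n r(w^{(h)},\sigma)\le6L\qquad\text{for every }\sigma\in\{\pm1\}^{2n}.$$

PROOF: Let $R(V)$ be the number of runs (maximal blocks of equal letters) in $V_1\cdots V_n$. Let $X(V,\sigma)=\max\{T(V,\sigma)-n,\,0\}$. Define $w(V)$ by replacing each run of $V_1\cdots V_n$, of length $\ell$ say, by $\lfloor\ell/2\rfloor$ copies of its letter. This word has length at most $n/2$ and does not depend on $\sigma$.

The prefix of $V$ of length $n+X(V,\sigma)$ covers $\sigma$. We can recover this prefix by doubling each letter of $w(V)$, restoring the last letter of each run of odd length, and appending $X(V,\sigma)$ letters. None of these insertions splits a pair, so

$$r(w(V),\sigma)\le R(V)+X(V,\sigma).\tag{8}$$

Take independent copies $V^{(1)},\dots,V^{(n)}$ of $V$. Since $\mathbf E[R]=1+(n-1)/(L+1)=L$, Markov's inequality gives

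$$\Pr\Bigl[\sum_hR(V^{(h)})>2nL\Bigr]\le\frac12.$$

By Lemma 3, $\mathbf E[(1+s)^{X}]\le1+\mathbf E[(1+s)^{T-n}]\le3$. Also $(1+s)^L\ge2$. For each fixed $\sigma$, independence and Markov's inequality therefore give

$$\Pr\Bigl[\sum_hX(V^{(h)},\sigma)>4nL\Bigr]\le3^n(1+s)^{-4nL}\le\Bigl(\frac3{16}\Bigr)^n.$$

There are $4^n$ labelings, and $\frac12+(\frac34)^n<1$ because $n\ge4$. So some outcome avoids all of these events. For that outcome put $w^{(h)}=w(V^{(h)})$ and sum (8) over $h$. □

### 3.4 Bounds on the VC Dimension of $\mathcal P_t$

Lemma 2 needs a single word, chosen before the labeling. We obtain it by repeating the family of Lemma 4 periodically. Once the labeling is known, we are still free to choose the block at which to start reading.

**Theorem 5** For every $t\ge1$, the class $\mathcal P_t$ strictly shatters a set of at least $4t-52\,t^{4/5}$ points.

PROOF: The bound is negative for $t<32$, so assume $t\ge32$. Put

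$$L=\lfloor t^{1/5}\rfloor,\qquad n=L^2,\qquad G=\Bigl\lfloor\frac{t-n^2/2}{n/2+6L}\Bigr\rfloor,\qquad N=2nG.$$

Then $L\ge2$ and $G\ge1$. Take the words of Lemma 4, read their superscripts modulo $n$, and let

$$W=w^{(1)}w^{(2)}\cdots w^{(G+n)}.$$

The length of $W$ is at most $(G+n)n/2$.

Let $\sigma\in\{\pm1\}^N$, and cut it into consecutive blocks $\sigma^{(1)},\dots,\sigma^{(G)}$ of length $2n$. For a shift $h\in\{1,\dots,n\}$, pair $\sigma^{(g)}$ with the $(g+h)$-th block of $W$. Pair all other blocks of $W$ with the empty labeling. By (2),

$$r(W,\sigma)\le\sum_{g=1}^G r(w^{(g+h)},\sigma^{(g)}).$$

Now average over $h$. For each fixed $g$, the superscript $g+h$ runs through all residues modulo $n$. Lemma 4 therefore gives $r(W,\sigma)\le6LG$.

By Lemma 2 there are $N$ points with non-zero $x$-coordinates on which every labeling is satisfied by a polynomial with at most

$$\frac{(G+n)n}2+6LG=G\Bigl(\frac n2+6L\Bigr)+\frac{n^2}2\le t$$

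terms. Finally,

$$N\ \ge\ (4t-2L^4)\frac{L}{L+12}-2L^2\ \ge\ 4t-\frac{48t}{L+12}-2L^4-2L^2\ \ge\ 4t-52\,t^{4/5},$$

where the last step uses $L\le t^{1/5}\le L+12$. □

Together with the upper bound in Theorem 1, this gives our main result.

**Corollary 6** For every $t\ge1$,

$$4t-52\,t^{4/5}\le\mathrm{VCdim}(\mathcal P_t)\le4t-1.$$

In particular, $\lim_{t\to\infty}\mathrm{VCdim}(\mathcal P_t)/t=4$.

**Remark 7** Theorem 5 also holds for polynomials with integer coefficients. The inequalities are strict, so the finitely many shattering polynomials can be given rational coefficients. Then multiply these polynomials and the $y_i$ by a positive common denominator. □

### 3.5 Related Results

#### 3.5.1 Degree-bounded Sparse Polynomials

The exponents in Lemma 2 are very large. For a fixed loss in the leading constant, however, degree linear in $t$ is enough. The following lemma is a version of the rescaling argument in [KW 91, Lemmas 7 and 16].

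**Lemma 8** If $\mathcal P_{t_1,d_1}$ strictly shatters $N_1$ points and $\mathcal P_{t_2,d_2}$ strictly shatters $N_2$ points, then $\mathcal P_{t_1+t_2,\,d_1+d_2}$ strictly shatters $N_1+N_2$ points.

PROOF: Fix finite families of polynomials that strictly shatter the two sets. For $f$ in the first family, $g$ in the second, and $\rho>0$, the polynomial

$$H(x)=f(x)+\rho^{-1/2}x^{d_1}g(x/\rho)$$

belongs to $\mathcal P_{t_1+t_2,\,d_1+d_2}$. Keep the first set, and replace each point $(u,v)$ of the second set by

$$(u',v')=(\rho u,\ \rho^{d_1-1/2}u^{d_1}v).$$

Let $\rho\to\infty$. On the first set, $H$ tends to $f$. On the second set, since $\deg f\le d_1-1$,

$$\frac{H(u')-v'}{\rho^{d_1-1/2}u^{d_1}}=g(u)-v+O(\rho^{-1/2}).$$

The sign of the denominator depends only on $u$. Hence for large $\rho$ the choices of $f$ and $g$ produce all labelings of the two sets independently. □

**Corollary 9** For every $\epsilon>0$ there is a constant $C$ such that $\mathrm{VCdim}(\mathcal P_{t,d})\ge(4-\epsilon)t$ whenever $t\ge C$ and $d\ge Ct$.

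PROOF: We may assume $\epsilon<4$. By Theorem 5 there is a $t_0$ such that $\mathcal P_{t_0}$ strictly shatters at least $(4-\epsilon/2)t_0$ points. Finitely many polynomials suffice for this, and they all lie in $\mathcal P_{t_0,d_0}$ for some $d_0$.

Let $C=\max\{d_0,\,8t_0/\epsilon\}$, and combine $\lfloor t/t_0\rfloor$ copies by Lemma 8. The resulting polynomials lie in $\mathcal P_{t,d}$. They shatter at least $(4-\epsilon/2)(t-t_0)\ge(4-\epsilon)t$ points. □

Thus the upper bound in part 3 of Theorem 1 is also asymptotically optimal when $t\to\infty$ and $d/t\to\infty$.

#### 3.5.2 Sparse Rational Functions

**Corollary 10** $\mathrm{VCdim}(\mathcal R_t)\ge8t-O(t^{4/5})$.

PROOF: Let $t\ge2$. By Theorem 5, a finite subfamily of $\mathcal P_{2t-2}$ strictly shatters $8t-O(t^{4/5})$ points $(x_i,y_i)$. Write each member as $f=g+h$ with $g,h\in\mathcal P_{t-1}$. For small $\kappa>0$, the function $(1+\kappa g)/(1-\kappa h)$ lies in $\mathcal R_t$ and has no pole at any $x_i$. Its value at $x_i$ is $1+\kappa f(x_i)+O(\kappa^2)$. So for one sufficiently small $\kappa$, these functions strictly shatter the points $(x_i,\,1+\kappa y_i)$. □

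## 4 Open Problems and Further Research

**The Second-order Term**

The exact value of $\mathrm{VCdim}(\mathcal P_t)$ remains open. The difference $4t-\mathrm{VCdim}(\mathcal P_t)$ lies between $1$ and $52\,t^{4/5}$, and we do not know whether it is unbounded. We have not optimized constants, and Theorem 5 as stated improves on $3t$ only for $t>52^5$. A smaller family of words in Lemma 4 would reduce the exponent $4/5$.

**Small Degree**

The constant $C$ that we obtain in Corollary 9 grows as $\epsilon\to0$. Is there an absolute constant $C$ with $\mathrm{VCdim}(\mathcal P_{t,Ct})=(4-o(1))t$?

**Rational Functions**

For $\mathcal R_t$, the lower bound of Corollary 10 is linear and the upper bound of [KW 91] is quadratic. We do not know whether the VC dimension of this class is $O(t)$.
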